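# Learning Graph Statistics from Indirect Observations below the Recovery Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Gaussian vector $X\in\mathbb R^p$ with correlation matrix $\Sigma$ is observed $n$ times through $Y=AX+W$, where $A\in\mathbb R^{d\times p}$ is known. We ask what can be learned about its graphical model when $n$ and $d$ are too small to recover the graph. We answer this for every statistic that adds over connected components, such as the number of edges or the entropy. Let $m=\min(n,p)$. If $A$ is Gaussian and $md^2=o(p^2)$, only two nontrivial statistics and their linear combinations can be estimated consistently: $\operatorname{tr}\Sigma^2$, once $md\gg p$, and $\operatorname{tr}\Sigma^3$, once $md\gg p^{4/3}$. Away from these thresholds, the minimax risk of any additive statistic converges to its uniform distance from the estimable ones. We also find the limiting risk of the best incoherent sensing matrix. For $n\ge p$ it has infinitely many thresholds, at $d=1,p^{1/3},p^{2/5},p^{3/7},\dots$, and the estimable statistics involve at most three variables at a time. Sparse $\pm1$ pooling attains this risk, while Gaussian sensing can need polynomially more sensors. The lower bounds hold even with infinitely many noiseless samples.

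## 1 Introduction

The graphical model of $X\sim N(0,\Sigma)$ joins $i$ and $j$ when the precision matrix $\Theta=\Sigma^{-1}$ has $\Theta_{ij}\ne0$. Zhang, Abdi and Fekri (2022) studied how to learn this graph from the indirect observations

$$Y^{(s)}=AX^{(s)}+W^{(s)},\qquad 1\le s\le n, \tag{1}$$

where one Gaussian matrix $A$ is used for all samples. For signals with unit variances, they recover the graph with $d=\Omega(p^{0.8})$ sensors and $n=\Omega(p^{0.8}\log^3p)$ samples. They also draw a region of pairs $(n,d)$ that they call infeasible.

An experimenter who cannot afford recovery may still want a summary of the graph. How many edges does it have? Does it contain many triangles? What is the entropy of the signal? Each is a single number, and might cost much less than the whole graph. This leads to our question:

> *Which statistics of the model can be learned below the recovery threshold, and how accurately?*

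### 1.1 Related Works

We know of no earlier treatment of this question. Three lines of work are close to it.

**Recovery from sketches.** Dasarathy et al. (2015) recover a distributed sparse matrix $\Sigma$ from $A\Sigma A^\top$ with $d$ of order $\sqrt p$, up to logarithms. Vayer et al. (2023) recover sparse precision matrices from rank-one measurements. Like Zhang et al. (2022), they aim at the whole matrix.

**Estimation of functionals.** With direct observations, Fan et al. (2015) estimate functionals of sparse correlation matrices, and Kong and Valiant (2017) estimate spectral moments. The duality between moment matching and best approximation, which we use, appears in Lepski et al. (1999) and Cai and Low (2011). The exponent $1/3$ is familiar from the Wishart-to-GOE transition (Jiang and Li, 2015; Bubeck et al., 2016), in which the Gaussian factor is hidden. In (1) it is known.

**Norms and subgraph counts in streams.** Li et al. (2014) and Braverman et al. (2018) estimate traces of powers from bilinear sketches. Our Gaussian estimator is theirs, adapted to noisy samples. Our pooling estimator combines hashing (Charikar et al., 2002) with the constrained random phases of Kane et al. (2012).

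The known lower bounds do not settle our problem. Those of Li et al. (2014) use dense, rotation-invariant matrices. Those for sparse inputs (Li and Woodruff, 2016; Kallaugher et al., 2018) count bits, so they do not cover exact real measurements. They are also smaller than ours. For example, the tight bound of Kallaugher et al. for detecting $\Theta(p)$ four-cycles is about $\sqrt p$ bits, which corresponds to $d\approx p^{1/4}$. We show that incoherent sensing needs $p^{1/2-o(1)}$ sensors. The parity construction in Section 5 is in the spirit of their hard instances.

### 1.2 Contributions

- For Gaussian sensing, we find the limit of the minimax risk of every additive statistic (Theorem 1). The result covers the region below the recovery threshold, up to a logarithmic window.
- For incoherent sensing, we find the best possible limit and a design that attains it (Theorem 2).
- We prove that sparse models which agree on a few small patterns are indistinguishable, even when $A$ and $A\Sigma A^\top$ are known exactly (Lemmas 2 and 3). This is the main technical step.

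## 2 Problem Formulation

In (1), the $X^{(s)}\sim N(0,\Sigma)$ and $W^{(s)}\sim N(0,\sigma^2I)$ are independent, and $\sigma\ge0$ is fixed. The matrix $A$ is drawn independently of them, from a law that does not depend on $\Sigma$, and is given to the estimator. We allow $n=\infty$, meaning that the estimator receives $(A,A\Sigma A^\top)$. Put

$$m=n\wedge p,\qquad \varepsilon=\frac{md^2}{p^2},\qquad \Delta=\Sigma-I .$$

Let $\mathcal C$ be a class of correlation matrices of all sizes, and let $\mathcal C_p$ be its members of size $p$.

**Assumption 1.**

1. For a constant $\kappa$, every $\Sigma\in\mathcal C$ satisfies $\max_i\sum_j|\Sigma_{ij}|\le\kappa$ and $\Sigma\succeq I/\kappa$.
2. $\mathcal C$ is closed under direct sums, permutations of the variables and sign changes of the variables.
3. $\mathcal C$ contains the $1\times1$ matrix, and the $2\times2$ matrices whose correlation lies in some interval $J$ of positive length.

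This is assumed throughout. Degree bounds, lower bounds on the nonzero $|\Theta_{ij}|$, and the irrepresentable condition of Ravikumar et al. (2011) are all preserved by the operations in item 2. They may therefore be built into $\mathcal C$.

**Definition 1.** An *additive statistic* is a measurable $\phi:\mathcal C\to\mathbb R$ that is invariant under permutations and sign changes and satisfies

$$\phi(\Sigma\oplus\Sigma')=\phi(\Sigma)+\phi(\Sigma'),\qquad \|\phi\|:=\sup_{\Sigma\in\mathcal C}\frac{|\phi(\Sigma)|}{|\Sigma|}<\infty,$$

where $|\Sigma|$ is the size of $\Sigma$. Its minimax risk is

$$R_p(\phi)=\inf_{\hat\phi}\sup_{\Sigma\in\mathcal C_p}\frac1p\,\mathbb E|\hat\phi-\phi(\Sigma)|,$$

where the expectation includes $A$.

Examples are $\log\det\Sigma$, $\operatorname{tr}\Sigma^k$ and the number of components. When degrees are bounded, so is the number of copies of any connected graph in the graphical model.

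**Definition 2.** A *pattern* is a loopless multigraph whose degrees are all even and positive. For a pattern $H$ with $v$ vertices and $e$ edges, let

$$t_H(\Sigma)=\sum_{i:V(H)\to[p]}\ \prod_{xy\in E(H)}\Delta_{i_xi_y},\qquad \Lambda_H=\frac{p^2\varepsilon^e}{d^{\,v}} .$$

Let $t_H^{\rm inj}$ be the same sum over injective maps $i$.

Every pattern has $2\le v\le e$. If $H$ is connected, then $t_H$ is an additive statistic, since summing along a spanning tree gives $|t_H|\le\kappa^vp$. The only patterns with $e\le3$ are the double edge $C_2$ and the triangle $C_3$. For these,

$$t_{C_2}=\operatorname{tr}\Delta^2,\quad \Lambda_{C_2}=\Big(\frac{md}{p}\Big)^2,\qquad t_{C_3}=\operatorname{tr}\Delta^3,\quad\Lambda_{C_3}=\Big(\frac{md}{p^{4/3}}\Big)^3 .$$

**Notations.** For a finite set $\mathcal H$ of connected patterns, $\mathcal V(\mathcal H)$ is the span of $\Sigma\mapsto|\Sigma|$ and the $t_H$ with $H\in\mathcal H$. We write

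$$\operatorname{dist}(\phi,\mathcal H)=\min_{\psi\in\mathcal V(\mathcal H)}\|\phi-\psi\|.$$

Limits are taken as $p\to\infty$, with $n$ and $d$ depending on $p$. Constants $c,C>0$ do not depend on $p$ and may change between lines. The columns of $A$ are $a_i$. The Euclidean norm of a matrix or tensor is $\|\cdot\|_F$.

## 3 Gaussian Sensing

In this section $A$ has independent $N(0,1)$ entries. We state the estimator in a form that also serves Section 4.

> **Algorithm 1: estimation of $\phi$ from a set $\mathcal H$ of patterns.**
>
> **Input.** For each $H\in\mathcal H$, each vertex $x$ and each edge $f$ at $x$, a group of sensors $A^{x,f}\in\mathbb R^{d'\times p}$ with readings $Y^{x,f}$. Groups at different vertices of $H$ are disjoint.
>
> **Stage I.** Give each edge $f=xy$ of $H$ its own batch of $\lfloor m/e\rfloor$ samples. Let $M^f$ be the batch average of $Y^{x,f}(Y^{y,f})^\top$, minus $A^{x,f}(A^{y,f})^\top$.
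>
> **Stage II.** Compute $\hat t_H=\sum_{b:V(H)\to[d']}\prod_{f=xy}M^f_{b_xb_y}$.
>
> **Output.** Let $c_0|\Sigma|+\sum_Hc_Ht_H$ be a best approximation of $\phi$ in $\mathcal V(\mathcal H)$. Return $c_0p+\sum_Hc_H\hat t_H$, clipped to $[-\|\phi\|p,\|\phi\|p]$.

For Gaussian sensing we use only $C_2$ and $C_3$. Each vertex receives $d'=\lfloor d/3\rfloor$ rows of $A$, which serve both of its edges. These rows and their readings are divided by $\sqrt{d'}$.

### 3.1 Properties of the Estimator: Gaussian Case

The first lemma shows that $\Lambda_H$ is the signal-to-noise ratio of $\hat t_H$.

**Lemma 1.** Let $\varepsilon\to0$ and $\Lambda_H\to\infty$. For the Gaussian groups above, and for the pooling groups of Section 4.2,

$$\sup_{\Sigma\in\mathcal C_p}\mathbb E\big[(\hat t_H-t_H)^2\,\mathbf 1\{AA^\top\succeq I\}\big]\le Cp^2/\Lambda_H .$$

The converse uses the following prior. Fix a finitely supported law $\nu$ on $\mathcal C_k$, numbers $\delta>0$ and $0<\beta\le1-3\delta$, and a density $\vartheta$ on $J$. Take the direct sum of:

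- $L=\lfloor\beta p/k\rfloor$ independent *blocks* drawn from $\nu$, with independent uniform sign changes;
- $N=\lfloor\delta p\rfloor$ *pairs*, whose correlations are independent with density $\vartheta$;
- enough independent variables to reach size $p$.

Then permute the variables uniformly at random. Let $P_\nu$ be the resulting joint law of $A$ and the data. Given two laws $\nu_0,\nu_1$ on $\mathcal C_k$, call a pattern $F$ *unmatched* if they give $t_F^{\rm inj}$ different means.

**Lemma 2.** Let $A$ be Gaussian and $\varepsilon\to0$. There is a density $\vartheta$ for which the following hold.

(a) If $\Lambda_F\to0$ for each unmatched $F\in\{C_2,C_3\}$, then $\operatorname{TV}(P_{\nu_0},P_{\nu_1})\to0$.

(b) If these $\Lambda_F$ are bounded, then $\limsup\operatorname{TV}(P_{\nu_0},P_{\nu_1})\le1/2$ for all sufficiently small $\beta$.

Combined with a duality argument, the two lemmas give the first main result.

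**Theorem 1.** Let $A$ be Gaussian and $md^2=o(p^2)$. Let $\mathcal H$ contain $C_2$ if $md/p\to\infty$, and $C_3$ if $md/p^{4/3}\to\infty$, and nothing else. Let $\phi$ be any additive statistic.

(a) If each of these two ratios tends to $0$ or to $\infty$, then
$$R_p(\phi)\longrightarrow\operatorname{dist}(\phi,\mathcal H).$$

(b) If each is bounded or tends to $\infty$, then $R_p(\phi)\to0$ if and only if $\phi\in\mathcal V(\mathcal H)$.

### 3.2 Discussions

**Minimum Sample Size $n$.** Samples beyond the first $p$ do not change the limit. Below that number, the two thresholds depend only on $nd$, the total number of scalar readings.

**Minimum Projection Dimension $d$.** Let $n\ge p$. Any $d\to\infty$ yields $\operatorname{tr}\Sigma^2$, and $d\gg p^{1/3}$ yields $\operatorname{tr}\Sigma^3$. Raising $d$ from $p^{0.34}$ to $p^{0.49}$ then improves the limiting risk of no additive statistic.

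**Remark 1.** The range $\varepsilon\to0$ is the largest possible, up to logarithms. Suppose that degrees are bounded and the nonzero $|\Theta_{ij}|$ are bounded below. If $d\le p$ and $\varepsilon\gg\log^3p$, then the standard median-of-sketches argument recovers the whole graph (Appendix A.3).

## 4 Incoherent Sensing

### 4.1 Background

We now let the experimenter choose the law of $A$, provided that no variable receives much more than its share of the measurements.

**Definition 3.** A sequence of random matrices with at most $d$ rows is *incoherent* if, for some constant $\mu$,

$$\max_i\,a_i^\top(AA^\top)^+a_i\le\mu d/p\quad\text{with probability }1-o(1).$$

### 4.2 Design Intuition

With Gaussian sensors, each entry of $A\Delta A^\top$ mixes all the correlations, and the fine structure of $\Delta$ is averaged away. If the variables are pooled into $d$ buckets, an entry mixes only a $d^{-2}$ fraction of them. Higher moments of $\Delta$ then leave a larger trace.

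The *pooling design* for $\mathcal H$ is built as follows. Independently for each $H\in\mathcal H$, each vertex $x$ of $H$ and each $i\in[p]$, draw:

- a uniform bucket $b_x(i)\in[d']$;
- signs $(s_{x,f}(i))_{f\ni x}$, uniform subject to having product $1$.

Then set

$$A^{x,f}_{b,i}=s_{x,f}(i)\,\mathbf 1\{b_x(i)=b\}.$$

The two groups at a vertex of degree two coincide and are measured once. We stack the $K$ distinct groups, with $d'=\lfloor d/K\rfloor$. Each variable enters only $K=O(1)$ sensors.

### 4.3 Properties of the Estimator: Incoherent Case

**Lemma 3.** Let $A$ be incoherent, and let $\varepsilon\le p^{-\eta}$ for a fixed $\eta>0$. Then Lemma 2 holds with $\{C_2,C_3\}$ replaced by the set of all patterns on at most three vertices.

**Theorem 2.** Let $md^2\le p^{2-\eta}$ for a fixed $\eta>0$, and let $\mathcal H$ be the set of patterns with $\Lambda_H\to\infty$. Then $\mathcal H$ is finite, and its members have two or three vertices. Let $\phi$ be any additive statistic.

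(a) The pooling design for $\mathcal H$ is incoherent and has $\limsup R_p(\phi)\le\operatorname{dist}(\phi,\mathcal H)$.

(b) If $\Lambda_F\to0$ for each $F\notin\mathcal H$, then every incoherent design has $\liminf R_p(\phi)\ge\operatorname{dist}(\phi,\mathcal H)$.

(c) If $\Lambda_F$ is bounded for each $F\notin\mathcal H$, and $\phi\notin\mathcal V(\mathcal H)$, then every incoherent design has $\liminf R_p(\phi)>0$.

### 4.4 Discussions

**Minimum Sample Size $n$.** A pattern with $v\le3$ vertices and $e$ edges enters $\mathcal H$ when $n\wedge p\gg p^{2-2/e}d^{\,v/e-2}$.

**Minimum Projection Dimension $d$.** For $n\ge p$, the condition is $d\gg p^{(e-2)/(2e-v)}$. The thresholds are therefore $p^{(j-1)/(2j-1)}$ for $j\ge1$. The first four are listed below.

| Sensors | New statistic on two vertices | New statistic on three vertices |
|---|---|---|
| $d\gg1$ | $\sum\Delta_{ij}^2$ | none |
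| $d\gg p^{1/3}$ | $\sum\Delta_{ij}^4$ | $\sum\Delta_{ij}\Delta_{jk}\Delta_{ki}$ |
| $d\gg p^{2/5}$ | $\sum\Delta_{ij}^6$ | $\sum\Delta_{ij}^2\Delta_{jk}^2$ |
| $d\gg p^{3/7}$ | $\sum\Delta_{ij}^8$ | $\sum\Delta_{ij}^3\Delta_{jk}\Delta_{ki}$ |

On $2\times2$ matrices, $\sum\Delta_{ij}^4=2\rho^4$ is not a combination of $1$ and $\rho^2$. By Theorem 1, this statistic cannot be estimated with $o(\sqrt p)$ Gaussian sensors, although $d\gg p^{1/3}$ pooling sensors suffice.

## 5 Examples

### 5.1 Cycles and Cliques

Let $G_+$ be the adjacency matrix of the four-cycle. Let $G_-$ be the same matrix with one edge given the sign $-1$. Put $\Sigma_\pm=I+\rho G_\pm$ with $0<\rho<1/2$. From $G_-^2=2I$ and $G_+^3=4G_+$,

$$\Sigma_-^{-1}=\frac{I-\rho G_-}{1-2\rho^2},\qquad \Sigma_+^{-1}=I+\frac{\rho^2G_+^2-\rho G_+}{1-4\rho^2}.$$

So the graph of $\Sigma_-$ is a four-cycle, and the graph of $\Sigma_+$ is a four-clique. Their principal submatrices of order three agree up to sign changes. Hence no pattern on at most three vertices is unmatched.

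Suppose that $\mathcal C$ has bounded degrees and contains $\Sigma_\pm$. Throughout the ranges of Lemmas 2 and 3, a graph with 99% of its vertices in four-cycles cannot be told from one with 99% of its vertices in four-cliques. Letting $\beta\to1$, the limiting risk is at least $1/4$ for the number of edges and at least $1/2$ for the number of triangles.

### 5.2 Counting the Edges of a Matching

Let $\mathcal C$ consist of the models whose graph is a matching with correlations $0.2\le|\rho|\le0.4$. Let $\phi$ count the edges, and let $n\ge p$. Take $p^{(j-1)/(2j-1)}\ll d\ll p^{j/(2j+1)}$.

On this class, a pattern with three vertices either vanishes or equals the two-vertex pattern with the same number of edges. Thus $\operatorname{dist}(\phi,\mathcal H)$ is the least $E$ for which some polynomial $q$ of degree at most $j$ satisfies

$$|q(0)|\le E,\qquad |q-\tfrac12|\le E\ \text{ on }[0.04,0.16].$$

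Apply the extremal property of the Chebyshev polynomial $T_j$ to $\frac12-q$. It gives $\frac12-E\le E\,T_j(5/3)$, and equality is attainable. The best limiting risk of an incoherent design is therefore

$$\frac1{2+3^j+3^{-j}}=\frac3{16},\ \frac9{100},\ \frac{27}{784},\ \dots$$

With Gaussian sensing, the limit stays at $3/16$ for all $1\ll d\ll\sqrt p$. This includes $d\asymp p^{1/3}$, because the risk is monotone in $d$.

This class also shows that Theorem 2 needs incoherence. Let one sensor read $\sum_lX_l$, and let the others read randomly chosen single variables $X_i$. The number $\operatorname{Cov}(X_i,\sum_lX_l)-1$ is nonzero exactly when $i$ is matched. For $n=\infty$, the risk is then $O(d^{-1/2})$.

## 6 Conclusions

Below the recovery threshold, Gaussian sensors reveal the patterns with at most three edges, and the best incoherent sensors reveal patterns with at most three vertices. Every other additive statistic can be learned exactly as well as it can be approximated by the revealed ones. We have not determined the risk in the window $1\lesssim\varepsilon\lesssim\log^3p$, its value exactly at a threshold, or the optimum over coherent designs.

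## A Analysis of the Estimator

### A.1 Proof of Lemma 1

Since $\varepsilon\le1$, we have $d\le p$ and $\Lambda_H\le(md/p)^2$. Hence $md/p\to\infty$, and both $m$ and $d$ tend to infinity.

We use the following comparison twice. A multilinear form in independent random vectors $Z_l$ has second moment $\langle\mathcal T,\bigotimes_l\mathbb E[Z_lZ_l^\top]\,\mathcal T\rangle$, where $\mathcal T$ is its coefficient tensor. Suppose we keep the means of the $Z_l$ and increase their covariances in the semidefinite order. Then the mean of the form is unchanged, and its second moment does not decrease.

**Stage I: the sampling noise.** Given $A$, the matrices $M^f$ are independent. Distinct sensors have independent noise, so $M^f$ has mean $A^{x,f}\Delta(A^{y,f})^\top$.

For jointly Gaussian centered $Y,Y'$ with covariances $\Gamma,\Gamma'$, Wick's formula gives

$$\operatorname{Var}(Y^\top QY')\le2\operatorname{tr}(\Gamma Q\Gamma'Q^\top).$$

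When $AA^\top\succeq I$, we also have $\operatorname{Cov}(Y^{x,f})\preceq(\kappa+\sigma^2)A^{x,f}(A^{x,f})^\top$. By the comparison, we may replace $M^f$ by

$$A^{x,f}\big(\Delta+\sqrt{C/m}\,G^f\big)(A^{y,f})^\top,$$

where the $G^f$ are independent standard Gaussian $p\times p$ matrices. We then drop the indicator.

The estimator is now the contraction along $H$ of the matrices $\Delta+\sqrt{C/m}\,G^f$ and the independent tensors

$$T_x(\mathbf i)=\sum_{b\in[d']}\prod_{f\ni x}A^{x,f}_{b,i_f},\qquad \mathbf i=(i_f)_{f\ni x}.$$

**Stage II: the sensing tensors.** We claim that

$$\mathbb ET_x(\mathbf i)=\mathbf 1\{\mathbf i\text{ is constant}\},\qquad \operatorname{Cov}(T_x)\preceq2\operatorname{diag}\Big(\sum_{\mathcal Q}d'^{\,1-|\mathcal Q|}\Big). \tag{2}$$

At the coordinate $\mathbf i$, the sum runs over the partitions $\mathcal Q$ of the edges at $x$ that have at least two parts, with $\mathbf i$ constant on each part.

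For Gaussian groups, $T_x$ is a Wishart matrix with mean $I$ and $\operatorname{Var}\langle T_x,Q\rangle\le2\|Q\|_F^2/d'$. This is (2).

For pooling groups, $T_x(\mathbf i)=1$ when $\mathbf i$ is constant. The product of the signs $s_{x,f}(i)$ over a nonempty proper subset of the edges has mean zero. So if $\mathbf i$ takes $l\ge2$ values, then $T_x(\mathbf i)$ has mean zero and variance $d'^{\,1-l}$.

Now let $\mathbf i\ne\mathbf j$ be nonconstant, with $\mathbb ET_x(\mathbf i)T_x(\mathbf j)\ne0$. For every value $i$, the set $\{f:i_f=i\}\triangle\{f:j_f=i\}$ must be empty or full. Choose an edge where the tuples differ, with values $i\ne j$. Both of the corresponding sets are full, so $\{i_f,j_f\}=\{i,j\}$ for all $f$. Thus $\mathbf j$ is $\mathbf i$ with its two values exchanged. Each coordinate is correlated with at most one other, which proves (2).

By (2), the contraction has mean $t_H$. By the comparison, we may replace $T_x$ by

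$$\mathbb ET_x+\sum_{|\mathcal Q|\ge2}\sqrt{2d'^{\,1-|\mathcal Q|}}\;G_{x,\mathcal Q}.$$

Here $G_{x,\mathcal Q}$ has independent standard Gaussian entries on the tuples that are constant on the parts of $\mathcal Q$, and vanishes elsewhere.

**Stage III: counting.** Expand the contraction multilinearly. A term is specified by a partition at each vertex, with the trivial partition standing for the mean, and by the set $E_0$ of edges that carry $G^f$. Distinct terms are orthogonal, and there are $O(1)$ of them. Consider any term other than $t_H$.

Split each vertex according to its partition. This gives a multigraph $H'$ with $v'$ vertices and $c'$ components, where $v'\ge2c'$ and $c'\le e$. Deleting $E_0$ leaves $c''$ components, where $c''\le v'$ and $c''-c'\le|E_0|$.

Mark the vertices created by a nontrivial split, and the endpoints of edges in $E_0$. The second moment of the term is at most

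$$Cd^{\,v-v'}m^{-|E_0|}\sum_{\text{marked indices}}\Big(\sum_{\text{other indices}}\ \prod_{xy\notin E_0}|\Delta_{i_xi_y}|\Big)^2 .$$

Because $H$ is connected, every component of $H'-E_0$ contains a marked vertex. Expanding the square therefore gives a sum over a graph with $c''$ components. Summing along a spanning forest bounds it by $Cp^{c''}$. Using $m\le p\le md$, the second moment is at most

$$Cd^{\,v-v'}m^{c'}\Big(\frac pm\Big)^{c''}\le Cd^{\,v}m^{c'}\Big(\frac p{md}\Big)^{v'}\le Cd^{\,v}\varepsilon^{-c'}\le Cd^{\,v}\varepsilon^{-e}=\frac{Cp^2}{\Lambda_H}.\qquad\blacksquare$$

### A.2 Proof of the Upper Bounds in Theorems 1 and 2

If $v\ge4$, then $e\ge4$, and

$$\Lambda_H\le p^2\varepsilon^4/d^4\le\varepsilon^2. \tag{3}$$

In Theorem 2 we also have $\Lambda_H\le p^{2-\eta e}$. So $\mathcal H$ is finite, and its members have at most three vertices. Such patterns are connected. If $\mathcal H$ is empty, no sensors are needed.

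The pooling design has independent columns, with $|a_i|^2=K$ and $\mathbb Ea_ia_i^\top=I/d'$. Since $d\le p^{1-\eta/2}$, Fact 3 gives $AA^\top\succeq\frac p{2d'}I$ with probability $1-o(1)$. The design is therefore incoherent with $\mu=2$, and $AA^\top\succeq I$.

For Gaussian sensing, $d=o(p)$, and Fact 4 gives $AA^\top\succeq I$ with probability $1-o(1)$.

In both cases, Lemma 1 and the clipping show that Algorithm 1 has risk at most $\operatorname{dist}(\phi,\mathcal H)+o(1)$. $\blacksquare$

### A.3 Proof of Remark 1

Split the sensors and $m$ samples into $\ell=\lceil C\log p\rceil$ independent parts. In each part, form two Gaussian groups $A^x,A^y$ with $d'\asymp d/\ell$ rows, and compute $M$ as in Stage I of Algorithm 1.

With probability $1-o(1)$, every group has smallest singular value at least one before rescaling. On that event, Stages I and II above bound the mean squared error of each entry of $(A^x)^\top MA^y$, as an estimate of $\Delta$, by

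$$C\Big(\frac1{d'}+\frac p{d'^2}+\frac{\ell p^2}{md'^2}\Big)\le\frac{C\ell^3}\varepsilon=o(1).$$

The entrywise median over the parts is therefore uniformly consistent. Choose $\Sigma'\in\mathcal C_p$ for which $\Sigma'-I$ is within $o(1)$ of this median. Precision matrices in $\mathcal C$ have bounded row sums, so $\Theta'-\Theta=\Theta'(\Sigma-\Sigma')\Theta$ has entries $o(1)$. The two graphs coincide. $\blacksquare$

## B Analysis of the Lower Bounds

### B.1 Notations

For Gaussian sensing, let $U=A/\sqrt p$. For incoherent sensing, let the rows of $U$ be an orthonormal basis of the row space of $A$. Denote the columns of $U$ by $u_i$. For even $j$ and a pattern $F$ with $e$ edges, put

$$\omega_j=\frac1{p^2}\sum_{i,i'}\langle u_i,u_{i'}\rangle^j,\qquad w(F)=p^2m^e\prod_{x\in V(F)}\omega_{\deg x}.$$

Let $w_e$ be the largest $w(F)$ over the unmatched patterns with $e$ edges, or $0$ if there are none. Finally, let

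$$\bar d=d+\log p,\qquad \bar\varepsilon=m\bar d^{\,2}/p^2.$$

Note that $\bar\varepsilon\to0$. No constant below depends on $\beta$.

### B.2 Proof of Lemmas 2 and 3

The proof is a Lindeberg replacement, one block at a time. When $n\le p$, each replacement is hidden by the sampling noise. When $n>p$, it is hidden by the unknown correlations of the $N$ pairs.

By data processing, we may give the estimator the vectors $UX^{(s)}$ when $n\le p$, and the matrix $U\Sigma U^\top$ when $n>p$.

Fix $\xi>0$. Condition on $A$ and on the positions of the pairs. Their joint law is the same under both priors. Outside an event of probability $\xi+o(1)$, the conclusions of Lemma 4 hold, as do those of Lemma 5 when $n>p$.

**Stage I: one replacement.** Change the laws of the $L$ blocks from $\nu_0$ to $\nu_1$ in turn. At each step, condition on the values, signs and positions of all the other blocks.

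The current block $B$ then occupies a uniform tuple $(z_1,\dots,z_k)$ of distinct indices, drawn from a set of size at least $\delta p$. With its signs $s_1,\dots,s_k$, it contributes

$$\Xi=\sum_{a\ne a'}B_{aa'}s_as_{a'}\,u_{z_a}u_{z_{a'}}^\top$$

to $U\Sigma U^\top$. By Lemma 4, $\|\Xi\|_F\le C\bar d/p$. Let

$$D_e=\mathbb E_{\nu_1}\Xi^{\otimes e}-\mathbb E_{\nu_0}\Xi^{\otimes e}.$$

**Stage II: bounding $D_e$.** Expand $\Xi^{\otimes e}$ over the sequences $(a_1,\dots,a_{2e})\in[k]^{2e}$ with $a_{2t-1}\ne a_{2t}$. Group the sequences by the partition $\mathcal P$ of $[2e]$ into their level sets.

Averaging over the signs removes every $\mathcal P$ with a part of odd size. Each remaining $\mathcal P$ defines a pattern $F$: the vertices are the parts, and edge $t$ joins the parts containing $2t-1$ and $2t$. By exchangeability of the $z_a$, the total contribution of $\mathcal P$ is $\mathbb E\,t_F^{\rm inj}(B)$ times the tensor

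$$T_{\mathcal P}=\mathbb E\bigotimes_{l=1}^{2e}u_{z_{a_l}}.$$

This tensor does not depend on the law of $B$. Hence only unmatched patterns contribute to $D_e$.

Let $z'$ be an independent copy of $z$, and number the vertices of $F$ from $1$ to $v\le k$. Then

$$\|T_{\mathcal P}\|_F^2=\mathbb E\prod_{x}\langle u_{z_x},u_{z'_x}\rangle^{\deg x}\le(2/\delta)^{2k}\prod_x\omega_{\deg x}.$$

The inequality holds because all exponents are even and, for large $p$, each $v$-tuple has probability at most $(2/(\delta p))^v$. The coefficients of the $T_{\mathcal P}$ in $D_e$ have absolute sum at most $2k^{2e}$. Therefore $D_1=0$, and

$$m^e\|D_e\|_F^2\le C^ew_e/p^2. \tag{4}$$

**Stage III: from moments to total variation.** We show that one replacement changes the law of the data by at most

$$\Big(\sum_{e\ge2}(Cm)^e\|D_e\|_F^2\Big)^{1/2}+O(p^{-2}) \tag{5}$$

in total variation.

Let $n\le p$, and condition also on the correlations of the pairs. The samples have law $N(0,\Gamma+\Xi)$, where $\Gamma\succeq I/(4\kappa)$ is fixed. Since $n\|\Xi\|_F^2\le C\bar\varepsilon\to0$, Lemma 6 gives (5).

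Let $n>p$, and let $\rho\in J^N$ be the vector of correlations of the pairs. In the notation of Lemma 5, the observation is a fixed matrix plus

$$\sum_t\rho_tV_t+\Xi=\sum_t(\rho_t+h_t)V_t.$$

It is thus a function of $\rho+h$, and $\rho$ is independent of $h$. The linear map $\Xi\mapsto h$ has norm at most $C\sqrt p$. Lemma 7, which also specifies $\vartheta$, gives (5).

**Stage IV: summing.** There are $L\le\beta p$ replacements. By (4) and (5), the conditional laws of the data are within total variation

$$\beta\Big(\sum_{e\ge2}C^ew_e\Big)^{1/2}+o(1).$$

Removing the conditioning adds $\xi+o(1)$. In case (a), the series is $o(1)$ by Lemma 4, and $\xi$ is arbitrary. In case (b), the series is bounded, so we take $\xi=1/4$ and then $\beta$ small. $\blacksquare$

### B.3 Supporting Lemmas

**Lemma 4.** Fix $\xi>0$. On an event of probability at least $1-\xi-o(1)$,

$$\tfrac14I\preceq UU^\top\preceq4I,\qquad\max_i|u_i|^2\le C\bar d/p.$$

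Uniformly on this event, for every constant $C_0$, the series $\sum_{e\ge2}C_0^ew_e$ is $o(1)$ in case (a) and $O(1)$ in case (b).

*Proof.* Suppose first that $A$ is incoherent. Then $UU^\top=I$ and $|u_i|^2\le\mu d/p$. Hence $\omega_2\le d/p^2$ and $\omega_j\le(\mu d/p)^{j-2}\omega_2$. This gives $w(F)\le C^e\Lambda_F$.

Since $\Lambda_F\le p^{2-\eta e}$, the terms with $e\ge3/\eta$ sum to $o(1)$. Finitely many patterns remain. Those with $v\ge4$ are covered by (3), and the others by the hypothesis.

Now let $A$ be Gaussian. The two displayed bounds follow from Fact 4, and they give $\omega_2\le16d/p^2$. Hence $w(F)\le C\Lambda_F$ for $F=C_2,C_3$, and these terms are covered by the hypothesis.

Put $g=\bar d^{\,2}\wedge p$. Separating $i\ne i'$ from $i=i'$,

$$\mathbb E\omega_4\le Cp^{-4}(d^2+d^4/p)\le C(\bar d/p)^4/g.$$

By Markov's inequality and the bound on $|u_i|$, outside a further event of probability $\xi$,

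$$\omega_2\le(C\bar d/p)^2g^{-1/2},\qquad\omega_j\le(C\bar d/p)^jg^{-1}\quad(j\ge4).$$

A pattern with $e\ge4$ falls into one of three cases:

- it has at least four vertices;
- it has three vertices, one of degree at least four;
- it has two vertices, both of degree at least four.

In each case the powers of $g$ multiply to at most $g^{-2}$. Since $p\bar\varepsilon\le g$,

$$w(F)\le C^ep^2\bar\varepsilon^{\,e}/g^2\le C^e\bar\varepsilon^{\,e-2}.$$

These terms sum to $o(1)$. $\blacksquare$

**Lemma 5.** Let $n>p$. Let $(i_t,j_t)$, $t\le N$, be the positions of the pairs, and put $V_t=u_{i_t}u_{j_t}^\top+u_{j_t}u_{i_t}^\top$. With probability $1-o(1)$, there is a linear map $\Xi\mapsto h\in\mathbb R^N$ on symmetric matrices such that

$$\Xi=\sum_th_tV_t,\qquad|h|\le C\sqrt p\,\|\Xi\|_F.$$

Moreover, $\|h\|_\infty\le p^{-\gamma}$ for every $\Xi$ that can occur in Stage I. Here $\gamma=1/3$ for Gaussian sensing, and $\gamma=\eta/2$ for incoherent sensing.

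*Proof.* Here $\varepsilon=d^2/p$. Put $x_t=u_{i_t}\otimes u_{j_t}$. We first show that, with probability $1-o(1)$,

$$\sum_tx_tx_t^\top\succeq\frac cp\,I. \tag{6}$$

For Gaussian sensing, the vectors $px_t\in\mathbb R^{d^2}$ are independent and isotropic, with $\mathbb E\langle px_t,y\rangle^4\le9|y|^4$. Since $N/d^2\to\infty$, Fact 1 gives (6).

For incoherent sensing, apply Fact 2 to the $p\times p$ array $\mathbf 1\{t\le N\}u_lu_l^\top$. This shows that $S_1=\sum_tu_{i_t}u_{i_t}^\top$ is within $o(1)$ of $\delta I$ in operator norm. The same holds for $S_2=\sum_tu_{j_t}u_{j_t}^\top$.

Given the two sets of endpoints, the matching between them is uniform. Apply Fact 2 again, to the array $u_iu_i^\top\otimes u_ju_j^\top$. The mean of the sum is $S_1\otimes S_2/N$. Each entry has norm at most $(\mu d/p)^2\le\mu^2p^{-1-\eta}$, so the deviation is $o(1/p)$. This gives (6).

For symmetric $T$ we have $\langle V_t,T\rangle=2\langle x_t,T\rangle$. By (6), the operator $\mathcal K=\sum_tV_t\langle V_t,\cdot\rangle$ is at least $c/p$ on symmetric matrices. Define

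$$h_t=\langle\mathcal K^{-1}V_t,\Xi\rangle.$$

Then $\sum_th_tV_t=\Xi$ and $|h|^2=\langle\Xi,\mathcal K^{-1}\Xi\rangle\le Cp\|\Xi\|_F^2$.

For incoherent sensing, $|h_t|\le Cp\|V_t\|_F\|\Xi\|_F\le C\varepsilon\le p^{-\eta/2}$ for large $p$.

For Gaussian sensing, put $T_t=\mathcal K^{-1}V_t$. Then

$$\|T_t\|_F^2\le Cp\,\langle V_t,\mathcal K^{-1}V_t\rangle\le Cp.$$

The matrices $T_t$ depend only on the columns of $A$ that belong to pairs. By Fact 4 and a union bound, with probability $1-o(1)$,

$$|u_i^\top T_tu_j|\le C\log p/\sqrt p$$

for all $t$ and all $i\ne j$ outside the pairs. Each $h_t$ is a sum of at most $k^2$ such terms, with coefficients in $[-1,1]$. $\blacksquare$

**Lemma 6.** Let $\Gamma\succeq cI$. Consider two laws of a symmetric matrix $\Xi$, under both of which $n\|\Xi\|_F^2\le c^2/4$. Let $D_e$ be the difference of their $e$-th moment tensors. Then the two mixtures of $N(0,\Gamma+\Xi)^{\otimes n}$ satisfy

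$$4\operatorname{TV}^2\le\sum_{e\ge1}(n/c^2)^e\|D_e\|_F^2.$$

*Proof.* Conjugating by $\Gamma^{-1/2}$ multiplies $\|D_e\|_F$ by at most $c^{-e}$. So we may assume that $\Gamma=I$ and $c=1$.

Take likelihood ratios with respect to $N(0,I)^{\otimes n}$. A Gaussian integral shows that the ratios for $\Xi$ and $\Xi'$ have inner product

$$\det(I-\Xi\Xi')^{-n/2}=\exp\Big(\frac n2\sum_{j\ge1}\frac{\operatorname{tr}(\Xi\Xi')^j}j\Big).$$

A product of these traces with total degree $e$ equals $\langle\Xi^{\otimes e},\Pi\,\Xi'^{\otimes e}\rangle$ for a permutation $\Pi$ of the $2e$ tensor indices. The coefficients of such products are nonnegative. Their sum is the coefficient of $z^e$ in $(1-z)^{-n/2}$, which is at most $n^e$. In particular, the series converges absolutely.

Integrate both $\Xi$ and $\Xi'$ against the difference of the two laws. The squared $L^2$ distance between the mixed likelihood ratios is then at most $\sum_en^e\|D_e\|_F^2$. Cauchy–Schwarz finishes the proof. $\blacksquare$

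**Lemma 7.** For each $\gamma>0$ there is a density $\vartheta$ on $J$ with the following property. Let $\rho\sim\vartheta^{\otimes N}$ with $N\le p$. Let $h$ and $h'$ be random vectors, independent of $\rho$, with entries bounded by $p^{-\gamma}$. Then

$$2\operatorname{TV}(\rho+h,\rho+h')\le\Big(\sum_{e\ge1}\frac{C^e}{e!}\big\|\mathbb Eh^{\otimes e}-\mathbb Eh'^{\otimes e}\big\|_F^2\Big)^{1/2}+O(p^{-2}).$$

*Proof.* Take an integer $q\ge3/\gamma$ and an interval $[a,b]\subset J$ with $a<b$. Let $\vartheta(x)\propto((x-a)(b-x))_+^{2q+2}$, and define

$$g_j=\frac{(-1)^j\vartheta^{(j)}}{j!\,\vartheta},\qquad0\le j\le q.$$

These functions lie in $L^2(\vartheta)$, and $g_0=1$ is orthogonal to the others. Their Gram matrix is therefore at most $\operatorname{diag}(C^j/j!)_{0\le j\le q}$ for some $C$.

Taylor's formula gives $\|\vartheta(\cdot-y)-\vartheta\sum_{j\le q}y^jg_j\|_1\le C|y|^{q+1}$. Hence, given $h$, the density of $\rho+h$ is within $(1+Cp^{-3})^N-1=O(p^{-2})$ in $L^1$ of

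$$\vartheta^{\otimes N}(x)\sum_{\alpha\in\{0,\dots,q\}^N}h^\alpha\prod_tg_{\alpha_t}(x_t).$$

Average this over $h$ and over $h'$, and subtract. Tensor powers preserve the order between positive semidefinite matrices. By Cauchy–Schwarz, the squared $L^1$ norm of the difference is therefore at most

$$\sum_\alpha\frac{C^{|\alpha|}}{\alpha!}\big(\mathbb Eh^\alpha-\mathbb Eh'^\alpha\big)^2.$$

A monomial $h^\alpha$ of degree $e$ occurs $e!/\alpha!$ times in $h^{\otimes e}$, which gives the stated bound. $\blacksquare$

### B.4 Proof of the Lower Bounds in Theorems 1 and 2

The space $\mathcal V=\mathcal V(\mathcal H)$ is finite-dimensional, so $\phi\notin\mathcal V$ implies $\operatorname{dist}(\phi,\mathcal H)>0$. Fix $0<\tau<\operatorname{dist}(\phi,\mathcal H)$.

**Stage I: two laws on blocks.** For $B\in\mathcal C$, consider the closed set

$$\{\psi\in\mathcal V:|\phi(B)-\psi(B)|\le\tau|B|\}.$$

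These sets have empty intersection. Finitely many of them have bounded intersection, because the evaluations span the dual of $\mathcal V$. By compactness, finitely many have empty intersection, say those of $B_1,\dots,B_r$.

The duality of $\ell_\infty^r$ and $\ell_1^r$ gives numbers $\lambda_l$ with $\sum_l|\lambda_l|=1$ such that

$$\sum_l\lambda_l\frac{\psi(B_l)}{|B_l|}=0\quad(\psi\in\mathcal V),\qquad\sum_l\lambda_l\frac{\phi(B_l)}{|B_l|}\ge\tau.$$

Taking $\psi(B)=|B|$ shows that $\sum_l\lambda_l=0$.

Let $k$ be a common multiple of the sizes, and replace $B_l$ by the direct sum of $k/|B_l|$ copies of itself. Let $\nu_1$ and $\nu_0$ give it the weights $2\lambda_l^+$ and $2\lambda_l^-$. These are probability laws on $\mathcal C_k$. They give equal means to every $t_H$ with $H\in\mathcal H$, and

$$\mathbb E_{\nu_1}\phi-\mathbb E_{\nu_0}\phi\ge2\tau k.$$

**Stage II: no pattern in $\mathcal H$ is unmatched.** By Möbius inversion, $t_H^{\rm inj}$ is a linear combination of the $t_F$, where $F$ arises from $H$ by identifying vertices. Quotients with loops contribute nothing, since $\Delta_{ii}=0$.

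The patterns $C_2$ and $C_3$ have no proper loopless quotients. In Theorem 2, a loopless quotient $F$ of $H$ has $\Lambda_F\ge\Lambda_H$, so it lies in $\mathcal H$. Lemma 2 or Lemma 3 therefore applies to $\nu_0$ and $\nu_1$.

**Stage III: the risk.** Both priors are supported on $\mathcal C_p$. By additivity and the law of large numbers, $\phi(\Sigma)/p$ converges in $L^1$ under the two priors, to constants $y_0$ and $y_1$ with $y_1-y_0\ge2\beta\tau$. Every estimator satisfies

$$\mathbb E_{P_{\nu_0}}|\hat\phi/p-y_0|+\mathbb E_{P_{\nu_1}}|\hat\phi/p-y_1|\ge(y_1-y_0)\big(1-\operatorname{TV}(P_{\nu_0},P_{\nu_1})\big).$$

Consequently,

$$R_p(\phi)\ge\beta\tau\big(1-\operatorname{TV}(P_{\nu_0},P_{\nu_1})\big)-o(1).$$

For Theorems 1(a) and 2(b), the total variation tends to zero. Take $\beta=1-3\delta$, and let $\delta\to0$ and $\tau\to\operatorname{dist}(\phi,\mathcal H)$.

For Theorems 1(b) and 2(c), a small fixed $\beta$ gives $\liminf R_p(\phi)\ge\beta\tau/2>0$. $\blacksquare$

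## C Facts about Random Matrices

**Fact 1** (Oliveira, 2013, Theorem 3.1). Let $x_1,\dots,x_N\in\mathbb R^D$ be i.i.d., with $\mathbb Ex_1x_1^\top=I$ and $\mathbb E\langle x_1,y\rangle^4\le\mathsf h^2|y|^4$ for all $y$, where $\mathsf h>1$. With probability at least $1-\xi$,

$$\frac1N\sum_tx_tx_t^\top\succeq\Big(1-7\mathsf h\sqrt{\frac{D+2\log(2/\xi)}N}\Big)I.$$

**Fact 2** (Mackey et al., 2014, Corollary 10.3). Let $(Q_{jl})_{j,l\le N}$ be positive semidefinite $D\times D$ matrices of operator norm at most $R$. Let $\bar Q=N^{-1}\sum_{j,l}Q_{jl}$, and let $\pi$ be a uniform permutation. Then

$$\mathbb P\Big(\Big\|\sum_jQ_{j\pi(j)}-\bar Q\Big\|_{\rm op}\ge t\Big)\le2D\exp\Big(-\frac{t^2}{12R\|\bar Q\|_{\rm op}+4\sqrt2Rt}\Big).$$

This is the cited inequality for the centered array $Q_{jl}-\bar Q/N$. Its entries have norm at most $R$, and its variance parameter is at most $R\|\bar Q\|_{\rm op}$.

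**Fact 3** (Tropp, 2012, Theorem 1.1). Let $S$ be a sum of independent positive semidefinite $D\times D$ matrices of norm at most $R$, and let $\lambda=\lambda_{\min}(\mathbb ES)$. Then

$$\mathbb P\big(\lambda_{\min}(S)\le\lambda/2\big)\le De^{-\lambda/(8R)}.$$

**Fact 4** (see Vershynin, 2018). Let $A$ be a standard Gaussian $d\times p$ matrix with $d\le p$, and let $t\ge1$. Each of the following holds with probability at least $1-2e^{-ct^2}$:

- all singular values of $A$ lie within $\sqrt d+t$ of $\sqrt p$;
- $|a_i|\le\sqrt d+t$, for a given $i$;
- $|a_i^\top Ta_j|\le t^2\|T\|_F$, for given $i\ne j$ and a fixed matrix $T$.
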